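\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sfE}{\mathsf{E}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfV}{\mathsf{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\un}{\mathrm{un}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Luk}{\textup{\L}}
\newcommand{\lpii}{\Luk\Pi\frac12}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Equilibrium Spectra of Expectation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The formulas that specify an Expectation Game on the scale $L_k=\{0,\frac1k,\dots,1\}$ can be read on every finer scale $L_{kh}$. We ask for which $h$ the resulting game has an exact Nash equilibrium. For two players with piecewise linear goals, the sets of integers that occur are exactly the spectra of first-order sentences. For arbitrary Expectation Games, they are exactly the sets whose unary encoding lies in $\exists\R$. On the limit scale $[0,1]$, with Borel mixed strategies, the existence of an equilibrium is $\Pi^0_1$-complete for continuous goals and $\Sigma^1_1$-complete in general, in both cases already for two players with fixed goals.
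\end{abstract}

\section{Introduction}

A finite model of a strategic interaction usually fixes a unit in which choices are made. Prices move in ticks, and efforts are chosen among finitely many levels. When every player maximises her expected payoff, the unit has no bearing on whether an equilibrium exists. It may matter when players also care about each other's expectations. Suppose, for instance, that a market of such players has no equilibrium. A regulator could then ask whether some smaller tick would provide one, all other rules being unchanged.

In this work we study this question for the Expectation Games of Godo and Marchioni \cite{GM}. Each player assigns values from $L_k$ to her variables, payoffs are given by \L ukasiewicz formulas, and each player's goal is a formula about all the expected payoffs. The same formulas make sense on $L_{kh}$ for every $h$. We call the set of those $h$ for which an equilibrium exists the \emph{spectrum} of the game, and we determine which sets are spectra.

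For two players with piecewise linear goals, spectra of games coincide with spectra in the sense of finite model theory, i.e.\ with the sets of sizes of the finite models of a first-order sentence (Theorem~\ref{main}). If the goals are also continuous, the correspondence extends to the scale $[0,1]$, which plays the part of the infinite models (Theorem~\ref{extended}). We also characterise the spectra of arbitrary Expectation Games, and those of games with the Matching Pennies goals of \cite[Example~2]{GM}. For instance, one game with these goals has an equilibrium precisely when $h$ is prime, and the regulator's question is undecidable. Finally, we locate the existence problem on $[0,1]$, a setting proposed for future study in \cite{GM}. While on a given finite scale the problem is in 2-EXPTIME \cite{GM}, on $[0,1]$ it is $\Pi^0_1$-complete for continuous goals and $\Sigma^1_1$-complete in general (Theorem~\ref{infinite}).

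Pure equilibria of finite- and infinite-valued \L ukasiewicz games were studied by Marchioni and Wooldridge \cite{MW}. Mixed equilibria were treated in \cite{BCFK} for finite logical games and in \cite{KM} for McNaughton payoffs, always with players who maximise expectation. For other kinds of players, equilibria may fail to exist \cite{Cr,RRNR}, and deciding their existence can be NP-hard \cite{FP,MM}. To our knowledge, the dependence of existence on the scale has not been considered.

We use several known ideas. A computation is stored in a mixed strategy and checked locally by the opponent, as in \cite{FKS,IO}, and it is described by linear inequalities, as in \cite{DLR}. An outside option enforces a payoff threshold, as in \cite{GZ,CS}. The step from NP to $\exists\R$ with a third player parallels the one for classical games with constraints on equilibria \cite{GMVY}. Such reductions, however, build a new game for each input. Here one list of Lipschitz payoff functions must serve for all $h$, and these functions cannot mention $h$. We therefore force the players' own randomisation to reveal the unit of the scale (Lemma~\ref{unit}).

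\section{Logical Background}

We write $\N=\{1,2,\dots\}$, $[h]=\{1,\dots,h\}$, $a^+=\max(a,0)$, and
\[
L_h=\Big\{0,\frac1h,\dots,\frac{h-1}h,1\Big\},\qquad L_\infty=[0,1].
\]
In \L ukasiewicz logic, the connectives $\to$, $\neg$ and $d$ are interpreted as $\min(1,1-a+b)$, $1-a$ and $|a-b|$. The language of $\Luk^c_k$ has, in addition, a constant for each element of $L_k$. Each of its formulas $\varphi$ defines a Lipschitz function $f_\varphi$ on a real unit cube. By McNaughton's theorem \cite{CDM}, every continuous piecewise linear function $[0,1]^m\to[0,1]$ with integer coefficients is defined by a formula without additional constants. Such a formula can be found by search, since equality of these functions is decidable.

The logic $\lpii$ \cite{EGM} also has product, truncated division, all rational constants, and a connective $\Delta$ for the indicator function of $\{1\}$. The graph of the function defined by one of its formulas is semialgebraic over $\mathbb Q$. We call the formula \emph{piecewise linear} if this graph is a Boolean combination of linear inequalities with rational coefficients. Continuity is not required. Formulas built with the \L ukasiewicz connectives, rational constants and $\Delta$ are piecewise linear.

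The \emph{spectrum} of a classical first-order sentence is the set of cardinalities of its finite models. Its \emph{extended spectrum} also contains the symbol $\infty$ if the sentence has an infinite model. Asser's problem asks whether the complement of a first-order spectrum is always a first-order spectrum (see \cite{DJMM}). For $S\subseteq\N$, let $\un(S)=\{1^h: h\in S\}$.

\begin{theorem}[Jones and Selman \cite{JS}, Fagin \cite{Fa}]\label{JS}
A set $S\subseteq\N$ is a first-order spectrum if and only if $\un(S)\in\mathrm{NP}$.
\end{theorem}

The class $\exists\R$ consists of the languages that reduce in polynomial time to the existential theory of the reals. We use two further results.
\begin{itemize}
\item[(R1)] It is $\exists\R$-complete to decide whether a set of equations of the forms $\xi_a=1$, $\xi_a+\xi_b=\xi_c$ and $\xi_a\xi_b=1$ has a solution with all unknowns in $[\frac12,2]$ \cite{AAM}.
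\item[(R2)] Existential sentences over the reals with a fixed number of variables can be decided in time polynomial in their length and in the degrees of their polynomials \cite{Re}.
\end{itemize}

\section{Refinements of Expectation Games}

In this section we recall Expectation Games and introduce their spectra.

\subsection{Expectation Games}

\begin{definition}[\cite{GM}]
An Expectation Game $\cE$ on $\Luk^c_k$ has players $P_1,\dots,P_n$ and consists of:
\begin{enumerate}
\item disjoint finite sets of variables $\sfV_1,\dots,\sfV_n$, a strategy of $P_i$ being a map $\sfV_i\to L_k$;
\item payoff formulas $\varphi_1,\dots,\varphi_n$ of $\Luk^c_k$ in these variables;
\item goals $\Phi_1,\dots,\Phi_n$, built from $\sfE\varphi_1,\dots,\sfE\varphi_n$ with the connectives of $\lpii$.
\end{enumerate}
\end{definition}

For a profile $\pi=(\pi_1,\dots,\pi_n)$ of independent mixed strategies, let $u(\pi)\in[0,1]^n$ be the vector of expected values of $f_{\varphi_1},\dots,f_{\varphi_n}$. The value of $\Phi_i$ is $F_i(u(\pi))$, where $F_i$ is the function given by its connectives. The set of vectors that $P_i$ can reach by deviating is
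\[
\sfR_i(\pi)=\mathrm{conv}\{u(s,\pi_{-i}) : s\text{ a strategy of }P_i\}.
\]
The profile $\pi$ is a \emph{Nash equilibrium} if $u(\pi)$ maximises $F_i$ on $\sfR_i(\pi)$ for every $i$.

\subsection{Spectra}

\begin{definition}
For $h\in\N$, the \emph{refinement} $\cE[h]$ is the game with the same formulas as $\cE$ whose variables range over $L_{kh}$. In $\cE[\infty]$ they range over $[0,1]$, and mixed strategies are Borel probability measures. The \emph{extended spectrum} and the \emph{spectrum} of $\cE$ are
\[
\Spec^*(\cE)=\{h\in\N\cup\{\infty\}:\cE[h]\text{ has a Nash equilibrium}\},\qquad
\Spec(\cE)=\Spec^*(\cE)\cap\N .
\]
\end{definition}

Throughout the paper we use the abbreviation
\[
\Psi:=d(\sfE\varphi_1,\sfE\varphi_2).
\]

\noindent{\bf Example 1}. If $\Phi_i=\sfE\varphi_i$ for all $i$, then $\Spec(\cE)=\N$ by Nash's theorem.\medskip

\noindent{\bf Example 2}. The game without equilibria in \cite{GM} has $\varphi_i=p_i$, with $p_i$ controlled by $P_i$, and goals $(\neg\Psi,\Psi)$. Its spectrum is empty. On every scale $P_1$ can make the two expectations equal, while $P_2$ can make them differ by at least $\frac12$.\medskip

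\noindent{\bf Example 3}. For comparison, consider the set of $h$ for which a \L ukasiewicz game has a \emph{pure} equilibrium on $L_{kh}$. Since $kh\,f_\varphi(\bar a/kh)$ is a piecewise linear function of the integers $\bar a$ and $h$, this set is definable in Presburger arithmetic. It is therefore ultimately periodic.

\section{Games for Equations over Expectations}

In this section we build games whose equilibria solve given equations, and then equations that describe computations. All the constructions are effective.

\subsection{Terms and Equations}

A \emph{term} is an expression built from variables and integers with $+$, $-$, $\min$ and $\max$. Its variables range over $[0,1]$, and letters such as $x,y,t$ may denote tuples. A probability measure written in place of an argument means integration, with different measures taken independently.

\begin{lemma}\label{rescale}
Let $A,D$ be terms and let $k$ be even, with $|A|<k/2$ and $|A+D|<k/2$ on the unit cube. Put $\hat p=\min(kp,1)$ coordinatewise. There are $\Luk^c_k$-formulas with
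\[
f_{\varphi_1}(p)=\frac12+\frac{A(\hat p)}k,\qquad f_{\varphi_2}(p)=\frac12+\frac{A(\hat p)+D(\hat p)}k .
\]
\end{lemma}

\begin{proof}
For $T\in\{A,A+D\}$, obtain $T^\circ(x,c)$ by replacing each integer constant $m$ with $mc$. This term is positively homogeneous, so $T(\hat p)/k=T^\circ(\min(p,1/k),1/k)$. The truncation to $[0,1]$ of $c'+T^\circ(\min(p,c),c)$ is a McNaughton function of $(p,c,c')$. In a formula defining it, substitute the constants $1/k$ and $1/2$ for $c$ and $c'$.
\end{proof}

The map $p\mapsto\hat p$ sends $L_{kh}$ onto $L_h$, also for $h=\infty$, and has the right inverse $x\mapsto x/k$. So, up to duplicate strategies, the variables of $A$ and $D$ range over $L_h$ in $\cE[h]$. The goal $\sfE\varphi_1$ amounts to maximising $\Ex A$, and the goal $\Psi$ to maximising $|\Ex D|$. From now on we specify games through $A$ and $D$.

\begin{definition}
An \emph{equation} is a term $\beta(x,t)$ with $\beta(x,0)=0$ for all $x$. It is \emph{solved at scale $h$} by a probability measure $\mu$ on tuples from $L_h$ if $\beta(\mu,t)=0$ for every tuple $t$ from $L_h$.

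A \emph{bilinear equation} is a term $\gamma(x,y,t)$ with $\gamma(x,y,0)=0$. It is solved by $(\mu,\nu)$ if $\gamma(\mu,\nu,t)=0$ for every such $t$.

An \emph{equation with conflicts} is a pair $(\beta,\alpha)$, where $\beta$ is an equation and $\alpha(x,y)$ is a non-negative term. It is solved by $(\mu,\nu)$ if both measures solve $\beta$ and $\alpha(\mu,\nu)=0$.
\end{definition}

We call $t$ the \emph{test variables}. Finitely many equations, bilinear or not, are equivalent to a single one. Indeed, we can give them disjoint test variables and add them, and each is recovered by setting the other test variables to $0$.

\begin{lemma}\label{G1}
For each bilinear equation $\gamma$ there is a three-player game with goals $(\neg\Psi,\Psi,\sfE\varphi_3)$ whose extended spectrum is the set of scales at which $\gamma$ is solvable. For an equation $\beta(x,t)$, two players with goals $(\neg\Psi,\Psi)$ suffice.
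\end{lemma}

\begin{proof}
Let $P_1$ control $x,w_1,w_2$, let $P_2$ control $t,z$, and let $P_3$ control $y$. Take $\varphi_3=\overline0$, so that $P_3$ is indifferent, and omit her if there is no $y$. For an integer $K>\max|\gamma|+1$, put
\[
A=0,\qquad D=\gamma(x,y,t)+K(w_1-w_2)+\min(w_1+w_2,z).
\]
The choices $(w_1,w_2)=(1,0)$ and $(0,1)$ make $D$ positive and negative, respectively. So $P_1$ can always reach $\Ex D=0$, and this is the value in any equilibrium. As $P_2$ cannot improve on it, $\Ex D=0$ against every pure $(t,z)$. Comparing $z=0$ with $z=1$ gives $w_1=w_2=0$ almost surely. Hence the laws of $x$ and $y$ solve $\gamma$.

Conversely, playing a solution with $w_1=w_2=0$ gives $\Ex D=0$ whatever $P_2$ does, and this is an equilibrium.
\end{proof}

For instance, the equation $\min(t,|2x-1|)$ gives a game whose spectrum is the set of even numbers.

\begin{lemma}\label{G2}
For each equation with conflicts $(\beta,\alpha)$ there is a two-player game with goals $(\sfE\varphi_1,\Psi)$ whose extended spectrum is the set of scales at which $(\beta,\alpha)$ is solvable.
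\end{lemma}

\begin{proof}
Replace $\beta(x,t)$ with $\beta(x,t)-\beta(x,t')$, which has the same solutions. Then $\err(\mu):=\max_t\beta(\mu,t)$, taken over all tests of the scale, is non-negative and vanishes exactly when $\mu$ solves $\beta$. Let $P_1$ control $x,t,w$ and $P_2$ control $y,s,z$, where $w$ and $z$ are single variables. Put
\begin{align*}
A&=\beta(y,t)-\beta(x,s)-|w-z|,\\
B&=\beta(x,s)-2\beta(y,t)-\alpha(x,y),\\
D&=\max(B+Kw+C-3Cz,\;-Cz),
\end{align*}
where $K$ is an integer exceeding $|A|$ and $|B|$ on the cube, and $C=2K$. The term $D$ is strictly decreasing in $z$. It equals $B+Kw+C>0$ at $z=0$, and $-C$ at $z=1$. Lemma~\ref{rescale} applies with $k=8C$.

Suppose that $(\mu,\nu)$ is a solution. Let $x\sim\mu$ and $y\sim\nu$, with all other variables equal to $0$. Then $\Ex A=0$ and $\Ex D=C$. A deviation of $P_1$ gives $\Ex A=-\Ex w\le0$. A deviation of $P_2$ gives $-C\le\Ex D\le C-\Ex\alpha\le C$. So this profile is an equilibrium.

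Conversely, take an equilibrium. Since $P_2$ can play $z=1$, we have $|\Ex D|\ge C$. Suppose that $\Ex D\le-C$. Then $z=1$ almost surely, so the best response of $P_1$ has $w=1$ almost surely. But then $P_2$ obtains $\Ex D>C$ with $z=0$, a contradiction. Hence $\Ex D\ge C$. By strict monotonicity $z=0$ almost surely, so $w=0$ almost surely and $\Ex B\ge0$.

Let $\mu,\nu,\lambda_t,\lambda_s$ be the laws of $x,y,t,s$. The expectations of $A$ and $B$ now depend only on these laws. Optimality in $t$ and in $s$ gives $\beta(\nu,\lambda_t)=\err(\nu)$ and $\beta(\mu,\lambda_s)=\err(\mu)$. As $P_1$ could draw $x$ from $\nu$, we also have
\[
\err(\mu)=\beta(\mu,\lambda_s)\le\beta(\nu,\lambda_s)\le\err(\nu).
\]
Therefore
\begin{equation}\label{key}
0\le\Ex B=\err(\mu)-2\,\err(\nu)-\alpha(\mu,\nu)\le-\err(\nu)-\alpha(\mu,\nu).
\end{equation}
So $\err(\nu)=\alpha(\mu,\nu)=0$, and then $\err(\mu)=0$.
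\end{proof}

\subsection{Detecting the Scale}

The number $1/h$ is not available as a constant. To obtain it, we impose a doubling identity that Lebesgue measure satisfies, but that needs a non-zero correction on every finite scale.

\begin{lemma}\label{unit}
Consider the following equations in the variables $q,e$:
\begin{align*}
\beta_1&=\min(t,e-t)^+,\\
\beta_2&=(t-q)^+-2(t-2q-e)^+,\\
\beta_3&=(t+q-1)^+-2\min(t,\,t+2q+e-2)^+ .
\end{align*}
They have a common solution at every scale, with $e=0$ when $h=\infty$. For finite $h$, every common solution has $e\in\{0,1/h\}$ almost surely, and $e=1/h$ with positive probability.
\end{lemma}

\begin{proof}
All three terms vanish at $t=0$. For $h=\infty$, take $e=0$ and $q$ uniform on $[0,1]$. Then $\beta_1=0$ and $\Ex\beta_2=\Ex\beta_3=t^2/2-t^2/2=0$.

For finite $h$, take $hq$ uniform on $\{0,\dots,h-1\}$ and, independently, $he$ uniform on $\{0,1\}$. Then $\beta_1=0$ for $t\in L_h$, and $h(2q+e)$ is uniform on $\{0,\dots,2h-1\}$. Both parts of $\beta_2$ have expectation $\frac1h\sum_{j=0}^{h-1}(t-j/h)^+$. Both parts of $\beta_3$ have expectation $\frac1h\sum_{j=0}^{h-1}(t+j/h-1)^+$.

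Now take any solution at a finite scale. The test $t=1/h$ in $\beta_1$ gives $e\le1/h$ almost surely. Suppose that $e=0$ almost surely. Let $q_0$ be the least value that $q$ takes with positive probability, and let $\eta$ be that probability. If $q_0=1$, the test $t=1$ gives $\Ex\beta_3=-1$. Otherwise use the test $t=q_0+1/h$. If $q_0=0$, it gives $\Ex\beta_2=-\eta/h$. If $q_0>0$, then $t\le2q_0$, and it gives $\Ex\beta_2=\eta/h$. Each case is a contradiction.
\end{proof}

A \emph{condition} $\chi(\bar a,h)$ is a Boolean combination of inequalities $\sum_im_ia_i+mh+m'>0$ with integer coefficients. We translate conditions into terms $[\chi](x,e)$ by
\[
\Big[\sum_im_ia_i+mh+m'>0\Big]=\min\Big(e,\big(\textstyle\sum_im_ix_i+m+m'e\big)^+\Big),
\]
\[
[\neg\chi]=e-[\chi],\qquad[\chi\wedge\chi']=\min([\chi],[\chi']).
\]
By induction, $0\le[\chi]\le e$. Moreover, for integers $\bar a$,
\begin{equation}\label{ind}
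[\chi](\bar a/h,\,1/h)=\begin{cases}1/h&\text{if }\chi(\bar a,h)\text{ holds},\\0&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Uniform Systems}

\begin{definition}
A \emph{uniform system} consists of finitely many array symbols, each with an arity, and finitely many rules
\[
\chi(\bar c,h)\ \Longrightarrow\ p\big(X_1(\bar c_1),\dots,X_l(\bar c_l)\big)=0 .
\]
Here $\chi$ is a condition, the $X_j$ are array symbols, the $\bar c_j$ are tuples of variables from $\bar c$, and $p$ is an integer polynomial of degree at most $2$. The system is \emph{solvable at $h\in\N$} if there are arrays with indices in $[h]$ and entries in $[0,1]$ that satisfy each rule for all $\bar c$ from $[h]$.

It is \emph{linear} if every $p$ has degree at most $1$. It is \emph{Boolean} if it is linear apart from one rule $X(\bar c)(1-X(\bar c))=0$, imposed on all entries of one array.
\end{definition}

\begin{lemma}\label{encode}
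A linear system can be translated into an equation, a Boolean system into an equation with conflicts, and any uniform system into a bilinear equation. In each case the translation is solvable at $\infty$, and it is solvable at $h\in\N$ if and only if the system is.
\end{lemma}

\begin{proof}
A \emph{slot} is either the symbol $*$, or a pair $(X,\bar c)$ or $(\overline X,\bar c)$, where $X$ is an array symbol and $\bar c$ is an index for it. We code slots by tuples $o$ from $L_h$ of a fixed length. A pattern of zeros and ones gives the label $*$, $X$ or $\overline X$, and it is followed by $\bar c/h$ and by zeros as padding. The statements ``$o$ codes $(X,\bar c)$'', ``$o$ codes no slot'', and so on, are conditions on the integers $ho$, $\bar c$ and $h$.

Let $x=(q,e,o)$, impose the equations of Lemma~\ref{unit}, and let $\mu$ solve them at a finite scale $h$. Write $\mu\langle\varsigma\rangle$ for the probability that $e=1/h$ and $o$ codes the slot $\varsigma$. By~\eqref{ind}, for a test $t=\bar c/h$,
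\[
\Ex_\mu[\chi](o,t,e)=\tfrac1h\,\mu\big(e=1/h\text{ and }\chi(ho,\bar c,h)\big).
\]
We always include in $\chi$ the conjuncts $c_j>0$, adding a dummy index if there is none, so that $[\chi]$ vanishes at $t=0$. Integer combinations of such terms are equations. With them we require that:
\begin{enumerate}
\item the event that $e=1/h$ and $o$ codes no slot has probability $0$;
\item $\mu\langle X,\bar c\rangle+\mu\langle\overline X,\bar c\rangle=\mu\langle*\rangle$ for all $X$ and $\bar c$;
\item each linear rule holds, with $X(\bar c)$ replaced by $\mu\langle X,\bar c\rangle$ and the constant term multiplied by $\mu\langle*\rangle$.
\end{enumerate}
Let $\beta$ combine all the equations so far. If $\mu$ solves $\beta$, then $\mu\langle*\rangle>0$, since otherwise (1) and (2) would give $e=0$ almost surely. So the arrays $X_\mu(\bar c)=\mu\langle X,\bar c\rangle/\mu\langle*\rangle$ have entries in $[0,1]$ and satisfy the linear rules. Every solution of the linear rules arises in this way. To see this, draw $(q,e)$ as in Lemma~\ref{unit}, and independently draw the slots $*$, $(X,\bar c)$, $(\overline X,\bar c)$ with probabilities proportional to $1$, $X(\bar c)$, $1-X(\bar c)$. This settles the linear case.

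For the other cases, let $y=(q',e',o')$ have a law $\nu$ that also solves $\beta$. The terms $[\chi](o,o',t,\min(e,e'))$ express the products $\frac1h\mu\langle\varsigma\rangle\nu\langle\varsigma'\rangle$ in the same way.

If $X$ is the array required to be Boolean, let $\alpha$ be the term, without test variables, for the condition that one of $o,o'$ codes $(X,\bar c)$ and the other codes $(\overline X,\bar c)$ with the same index. Then $\alpha(\mu,\nu)=0$ means that $X_\mu(1-X_\nu)=X_\nu(1-X_\mu)=0$ at every index. This holds exactly when $X_\mu=X_\nu$ and all its entries are $0$ or $1$.

For a general system, combine $\beta(x,t)$ and $\beta(y,t')$ with the bilinear equations
$\mu\langle X,\bar c\rangle\nu\langle*\rangle=\mu\langle*\rangle\nu\langle X,\bar c\rangle$,
which say that $X_\mu=X_\nu$ for every $X$. Then express each quadratic rule by replacing the monomials $X(\bar c)Y(\bar c')$, $X(\bar c)$ and $1$ with
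\[
\mu\langle X,\bar c\rangle\nu\langle Y,\bar c'\rangle,\qquad\mu\langle X,\bar c\rangle\nu\langle*\rangle,\qquad\mu\langle*\rangle\nu\langle*\rangle .
\]

At scale $\infty$, take $(q,e)$ and $(q',e')$ as in Lemma~\ref{unit}. Then $e=e'=0$, and every term $[\chi]$ vanishes.
\end{proof}

\begin{lemma}\label{table}
If $\un(S)$ is in $\mathrm P$, in $\mathrm{NP}$ or in $\exists\R$, then $S$ is the set of $h$ at which some linear, Boolean or general uniform system, respectively, is solvable.
\end{lemma}

\begin{proof}
We guard the rules below by $h\ge2$, and add the rule $h=1\Rightarrow1=0$ if $1\notin S$. The rule making an array Boolean needs no guard. A linear inequality $p\ge0$ can be written as $p=MY(\bar c)$, with a new array $Y$ and a large integer $M$.

Consider a deterministic one-tape machine that runs in time polynomial in $h$. Write its configurations as words over a finite alphabet, between end markers, with the state attached to the scanned symbol. Halting configurations are repeated. Each inner symbol of a configuration is a function $f$ of the three nearest symbols of the previous one. For a large enough $\ell$, the computation fits in an $h^\ell\times h^\ell$ table for all $h\ge2$. We number rows and columns by the tuples in $[h]^\ell$ in lexicographic order, for which the successor relation is a condition.

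Take an array $T_\sigma(i,j)$ for each symbol $\sigma$. Prescribe the first row and the two outer columns, and require $\sum_\sigma T_\sigma(i,j)=1$ and
\[
T_{f(\sigma,\sigma',\sigma'')}(i+1,j)\ \ge\ T_\sigma(i,j-1)+T_{\sigma'}(i,j)+T_{\sigma''}(i,j+1)-2 .
\]
The true table of the computation satisfies these linear rules. By induction on the rows, it is their only solution. For a set in P, it remains to require $T_\sigma=0$ for the symbols that carry the rejecting state.

For a set in NP, do the same with a verifier that reads a certificate from the columns $h^{\ell'}+1,\dots,2h^{\ell'}$, where $2\le\ell'<\ell$. In these entries of the first row require only $T_{\mathtt0}+T_{\mathtt1}=1$, and make the array $T_{\mathtt1}$ Boolean.

For a set in $\exists\R$, let the machine compute an instance of (R1), padded so that its unknowns are indexed by $[h]^{\ell'}$. It writes three tables of bits $R_1,R_2,R_3$, indexed by triples $(a,b,c)$, which record the equations of each form that are present. The bit $R_m(a,b,c)$ is left in the column whose number is a fixed prefix, depending on $m$, followed by the digits of $a,b,c$. It is thus an entry of $T_{\mathtt1}$ in the last row. Represent $\xi_a$ by $2X(a)$, and add the rules
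\begin{gather*}
4X(a)\ge1,\qquad Y(a,b)=X(a)X(b),\qquad R_1(a,b,c)\,(2X(a)-1)=0,\\
R_2(a,b,c)\,(X(a)+X(b)-X(c))=0,\qquad R_3(a,b,c)\,(4Y(a,b)-1)=0 .
\end{gather*}
The system is solvable exactly when the instance is.
\end{proof}

\section{Complexity}

We now bound the complexity of spectra from above. The game is fixed, so the payoff tables of $\cE[h]$ can be computed in time polynomial in $h$.

\begin{proposition}\label{upper}
Let $\cE$ be an Expectation Game and $S=\Spec(\cE)$.
\begin{enumerate}
\item If $\cE$ has two players with goals $(\neg\Psi,\Psi)$, then $\un(S)\in\mathrm P$.
\item If $\cE$ has two players with piecewise linear goals, then $\un(S)\in\mathrm{NP}$.
\item In all cases, $\un(S)\in\exists\R$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $G=f_{\varphi_2}-f_{\varphi_1}$. An equilibrium with $\Ex G=0$ exists if and only if some $\pi_1$ satisfies $G(\pi_1,s_2)=0$ for all $s_2$. In an equilibrium with $\Ex G=v>0$, the interval of values that $P_1$ can reach contains $v$ and avoids $(-v,v)$. Hence
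\[
G(s_1,\pi_2)\ge v\quad\text{and}\quad -v\le G(\pi_1,s_2)\le v\qquad\text{for all }s_1,s_2 .
\]
Conversely, any $(\pi_1,\pi_2,v)$ satisfying these inequalities has $\Ex G=v\ge0$ and is an equilibrium. The case $\Ex G<0$ is symmetric. So it suffices to test three linear programs for feasibility.

(2) Let $U_i(v)=\{v'\in[0,1]^2:F_i(v')>F_i(v)\}$. The relation $F_i(v')>F_i(v)$ is a Boolean combination of linear inequalities. Its disjunctive normal form shows that $U_i(v)$ is a union of $N$ convex sets, with $N$ independent of $i$ and $v$.

A profile $\pi$ with $u(\pi)=v$ is an equilibrium exactly when $\sfR_i(\pi)$ misses $U_i(v)$ for $i=1,2$. The set $\sfR_i(\pi)$ is a non-empty intersection of finitely many closed half-planes. If it misses a convex set, then by Helly's theorem so does the intersection of at most two of these half-planes. Hence $P_i$ plays a best response if and only if there are $2N$ closed half-planes that contain $\sfR_i(\pi)$ and whose intersection misses $U_i(v)$.

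Let $\theta\in\R^{12N+2}$ list $v$ and the coefficients of the half-planes of both players. The requirement that the two intersections miss $U_1(v)$ and $U_2(v)$ defines a semialgebraic set $\Theta$ that does not depend on $h$. Let $Q_2(\theta)$ be the polytope of those $\pi_2$ for which every $u(s_1,\pi_2)$ lies in the half-planes of $P_1$, and define $Q_1(\theta)$ symmetrically. The constraints of these polytopes have coefficients that are affine in $\theta$. An equilibrium exists if and only if
\begin{equation}\label{param}
\theta\in\Theta,\qquad\pi_1\in Q_1(\theta),\qquad\pi_2\in Q_2(\theta),\qquad u(\pi_1,\pi_2)=v
\end{equation}
has a solution.

In a solution, $v$ lies in the convex hull of the images under $u(\cdot,\pi_2)$ of the vertices of $Q_1(\theta)$. By Carath\'eodory's theorem in the plane, we can replace $\pi_1$ with a convex combination of three vertices and still satisfy~\eqref{param}. We can then do the same for $\pi_2$.

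For each of these six vertices, guess a square subsystem of constraints that determines it. By Cramer's rule, its coordinates are quotients of determinants. These are polynomials in $\theta$ of polynomial degree and coefficient length. As $\theta$ has fixed length, they can be computed in polynomial time by interpolation. It remains to decide whether there are $\theta$ and two triples of convex weights such that the six denominators are non-zero, the six points lie in their polytopes, and \eqref{param} holds. After multiplying by even powers of the denominators, this is an existential sentence of polynomial length and degree in a fixed number of variables. So (R2) applies.

(3) By Carath\'eodory's theorem, $P_i$ plays a best response if and only if, for all strategies $s^0,\dots,s^n$ of $P_i$, the convex hull of the points $u(s^j,\pi_{-i})$ contains no $v'$ with $F_i(v')>F_i(u(\pi))$. By quantifier elimination, this property of $n+2$ points of $\R^n$ is given by a fixed quantifier-free formula. There are polynomially many tuples $(s^0,\dots,s^n)$. We thus obtain in polynomial time an existential sentence, in the variables $\pi$, which says that $\cE[h]$ has an equilibrium.
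\end{proof}

Lemmas~\ref{table} and~\ref{encode} give the converse of each part of Proposition~\ref{upper}, when followed by Lemma~\ref{G1} for parts (1) and (3) and by Lemma~\ref{G2} for part (2). Together with Theorem~\ref{JS}, this proves:

\begin{theorem}\label{main}
Let $S\subseteq\N$.
\begin{enumerate}
\item $S$ is the spectrum of a two-player Expectation Game with goals $(\neg\Psi,\Psi)$ if and only if $\un(S)\in\mathrm P$.
\item $S$ is the spectrum of a two-player Expectation Game with piecewise linear goals if and only if $S$ is a first-order spectrum. The goals can always be taken to be $(\sfE\varphi_1,\Psi)$.
\item $S$ is the spectrum of an Expectation Game if and only if $\un(S)\in\exists\R$. Three players with goals $(\neg\Psi,\Psi,\sfE\varphi_3)$ always suffice.
\end{enumerate}
\end{theorem}

By part (2), the spectra of two-player games with piecewise linear goals are closed under complement if and only if Asser's problem has a positive answer. Part (1) has the following consequences.

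\begin{corollary}
Among the two-player games with goals $(\neg\Psi,\Psi)$ there is one whose spectrum is the set of primes. For games with these goals, it is $\Sigma^0_1$-complete to decide whether some finite refinement has an equilibrium, and $\Pi^0_1$-complete to decide whether all finite refinements have one.
\end{corollary}

\begin{proof}
The primes, written in unary, are in P. Given a Turing machine, consider the set of $h$ such that it halts on the empty input within $h$ steps. We can compute machines, with explicit polynomial time bounds, that recognise this set and its complement in unary. Our constructions are effective, so we can compute games with these two spectra. This gives both hardness results. The upper bounds hold because ``$h\in\Spec(\cE)$'' is decidable from $\cE$ and $h$ \cite{GM}.
\end{proof}

\section{Infinite-Valued Games}

In this section we turn to the game $\cE[\infty]$.

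\subsection{Compactness}

\begin{proposition}\label{compact}
If the goals of $\cE$ are continuous and $\Spec(\cE)$ is infinite, then $\cE[\infty]$ has an equilibrium. Moreover, for games with continuous goals, the existence of an equilibrium of $\cE[\infty]$ is a $\Pi^0_1$ property.
\end{proposition}

\begin{proof}
For a profile $\pi$ of $\cE[h]$, let $\reg_h(\pi)$ be the largest gain that a player can make by deviating in $\cE[h]$. Let $\rho_h=\min_\pi\reg_h(\pi)$. The extrema are attained, also for $h=\infty$, because the spaces of mixed strategies are weakly compact and each $F_i\circ u$ is continuous. So $h\in\Spec^*(\cE)$ if and only if $\rho_h=0$.

Compute an integer Lipschitz constant $\Lambda$ of the payoff functions for the maximum norm, and put
\[
\omega_h=\max\big\{|F_i(v)-F_i(v')| : 1\le i\le n,\ \|v-v'\|_\infty\le\Lambda/h\big\}.
\]
Then $\omega_h\to0$. Rounding the strategies of any set of players down to $L_{kh}$ changes the value of each goal by at most $\omega_h$. Rounding a deviation shows that $\reg_\infty(\pi)\le\reg_h(\pi)+\omega_h$ for every profile $\pi$ of $\cE[h]$. If $\tilde\pi$ is the rounding of a profile $\pi$ of $\cE[\infty]$, then $\reg_h(\tilde\pi)\le\reg_\infty(\pi)+2\omega_h$. Hence
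\[
|\rho_h-\rho_\infty|\le2\omega_h .
\]
This proves the first claim. It also shows that $\rho_\infty=0$ if and only if $\rho_h\le2\omega_h$ for all $h\in\N$. Each of these inequalities is a sentence of the decidable theory of real closed fields.
\end{proof}

\begin{theorem}\label{extended}
A set $S\subseteq\N\cup\{\infty\}$ is the extended spectrum of a two-player Expectation Game with continuous piecewise linear goals if and only if it is the extended spectrum of a first-order sentence. The goals can always be taken to be $(\sfE\varphi_1,\Psi)$.
\end{theorem}

\begin{proof}
We show that both properties are equivalent to
\begin{center}
$(\dagger)$\quad $S\cap\N$ is a first-order spectrum, and $S$ is finite or contains $\infty$.
\end{center}
Extended spectra of sentences satisfy $(\dagger)$ by the compactness theorem. Conversely, we can add $\infty$ to the extended spectrum of a sentence by taking its disjunction with a satisfiable sentence that has only infinite models. Finite subsets of $\N$ are obtained with equality alone.

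Extended spectra of the games in question satisfy $(\dagger)$ by Theorem~\ref{main} and Proposition~\ref{compact}. Conversely, assume $(\dagger)$. Lemmas~\ref{table} and~\ref{encode} give an equation with conflicts that is solvable exactly at the scales in $S\cup\{\infty\}$. If $\infty\in S$, apply Lemma~\ref{G2}. Otherwise $S\subseteq[M]$ for some $M$. In that case, first add a new variable $\xi$ and the equations $\min(t,\xi-t)^+$ and $\min(t,1-M\xi)^+$. At scale $h$ they say that $1/M\le\xi\le1/h$ almost surely, where $1/\infty=0$. So they are solvable exactly when $h\le M$.
\end{proof}

\subsection{Undecidability}

Discontinuous goals can impose strict inequalities. Let $g(x,r)$ be a non-negative term, where $r$ is a single variable and $g(x,0)=0$. We call a solution $(\mu,\nu)$ at scale $\infty$ \emph{$g$-positive} if $g(\mu,r)>0$ for all $r\in(0,1]$. Let
\[
Z=\{v\in[0,1]^2: v_2-v_1=\tfrac18,\ v_1>\tfrac12\},
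\]
and consider the goal functions
\begin{equation}\label{disc}
F_1(v)=v_1\,\big(1-\mathbf 1_Z(v)\big),\qquad
F_2(v)=\tfrac14|v_1-v_2|+\tfrac14\mathbf 1_Z(v)+\tfrac12\mathbf 1_{\{|v_1-v_2|>1/8\}} .
\end{equation}
They are piecewise linear, and they are definable in $\lpii$ by means of $\Delta$.

\begin{lemma}\label{G3}
From $(\beta,\alpha)$ and $g$ one can compute a two-player game $\cE$ with goals~\eqref{disc} such that $\cE[\infty]$ has an equilibrium if and only if $(\beta,\alpha)$ has a $g$-positive solution.
\end{lemma}

\begin{proof}
Modify the game of Lemma~\ref{G2} by giving $P_2$ the variable $r$, adding $r$ to $A$, and subtracting $g(x,r)$ from $B$. Define $K$, $C$, $D$ and $k=8C$ from the new terms as before. Then $Z$ is described by $\Ex D=C$ and $\Ex A>0$. Notice that $F_2$ strictly increases whenever $|\Ex D|$ does, and that the expectation of $\varphi_1$ is always positive.

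Given a $g$-positive solution, let $x\sim\mu$ and $y\sim\nu$, with all other variables equal to $0$. As before, $\Ex A=0$ and $\Ex D=C$, the first player cannot raise $\Ex A$, and the second cannot raise $|\Ex D|$. A deviation of $P_2$ gives $\Ex D\le C-\Ex g$ and $\Ex A\le\Ex r$. If it keeps $\Ex D=C$, then $r=0$ almost surely, so it does not reach $Z$. Hence the profile is an equilibrium.

Conversely, in an equilibrium $P_2$ maximises $|\Ex D|$. If $z=1$ almost surely, then $P_1$ cannot reach $Z$, so she maximises $\Ex A$, and we get the same contradiction as in Lemma~\ref{G2}. Hence $\Ex D\ge C$ and $z=0$ almost surely. By playing $w=1$, the first player obtains $\Ex D>C$. By convexity, the points outside $Z$ are therefore dense in $\sfR_1(\pi)$. So her best response maximises $\Ex A$ and leads to a point outside $Z$.

The argument for~\eqref{key} now applies, with the further summand $-\Ex g$. It shows that $(\mu,\nu)$ is a solution and that $\Ex g=0$, $\Ex D=C$ and $\Ex A=\Ex r$. If $g(\mu,r_0)=0$ for some $r_0>0$, then $P_2$ could reach $Z$ by playing $r=r_0$, and would gain $\frac14$. So the solution is $g$-positive.
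\end{proof}

A \emph{tile set} is a finite set with a horizontal and a vertical compatibility relation. A \emph{tiling} assigns a tile to each position $(i,j)$, with integers $i,j\ge0$, so that neighbours are compatible. The existence of a tiling is $\Pi^0_1$-complete \cite{Be}. The existence of a tiling in which a given tile $\tau_0$ occurs at infinitely many positions $(i,0)$ is $\Sigma^1_1$-complete \cite{Ha}. We call such a tiling \emph{recurrent}.

\begin{lemma}\label{tiles}
From a tile set and a tile $\tau_0$ one can compute $(\beta,\alpha)$ and $g$ such that, at scale $\infty$, there is a solution if and only if there is a tiling, and there is a $g$-positive solution if and only if there is a recurrent tiling.
\end{lemma}

\begin{proof}
Let $x$ consist of two variables $a,b$ and a variable $c_\tau$ for each tile. With $H(a,b)=(t_0-|a-t_1|-|b-t_2|)^+$, let $\beta$ combine the equations
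\[
\min\big(t,\,1-\max_\tau c_\tau\big)\qquad\text{and}\qquad 2\big(3H(a,b)-H(1,1)-H(a/2,b)-H(a,b/2)\big).
\]
The factor $2$ makes the coefficients integers. The first equation says that almost surely some $c_\tau$ equals $1$.

In the second, divide by $t_0$ and let $t_0\to0$. By dominated convergence, the point masses $\lambda$ of the law of $(a,b)$ satisfy
\[
3\lambda(t_1,t_2)=\mathbf 1_{\{t_1=t_2=1\}}+\lambda(2t_1,t_2)+\lambda(t_1,2t_2),
\]
where $\lambda=0$ outside the unit square. By induction,
\[
\lambda(2^{-i},2^{-j})=\binom{i+j}{i}3^{-i-j-1}.
\]
These positive masses add up to $1$, so they determine the law. Conversely, this law is the average of the point mass at $(1,1)$ and its own images under the two halving maps. It therefore solves the second equation.

We identify the position $(i,j)$ with the point $(2^{-i},2^{-j})$. Say that $\mu$ \emph{proposes} $\tau$ at a position if, with positive probability, $(a,b)$ is that position and $c_\tau>0$. Every solution of $\beta$ proposes at least one tile at each position.

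Call a pair of tiles \emph{forbidden} for the offset $(0,0)$ if they differ, for $(1,0)$ if they are horizontally incompatible, and for $(0,1)$ if they are vertically incompatible. With $y=(a',b',c')$, let $\alpha$ be the sum of the terms
\[
\min\big(c_\tau,\ c'_{\tau'},\ a-2|a-2^{\delta}a'|,\ b-2|b-2^{\varepsilon}b'|\big)^+
\]
over the three offsets $(\delta,\varepsilon)$ and their forbidden pairs $(\tau,\tau')$. Two distinct powers of $2$ differ by at least half of either. So, when $(a,b)$ and $(a',b')$ are positions, such a term is positive exactly if $c_\tau,c'_{\tau'}>0$ and the second position is the first plus $(\delta,\varepsilon)$.

Hence, for solutions $\mu,\nu$ of $\beta$, we have $\alpha(\mu,\nu)=0$ if and only if both propose the same single tile at each position and these tiles form a tiling. Every tiling arises in this way, by letting $c$ be the indicator vector of the tile at $(a,b)$.

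Finally, let $g=\min(c_{\tau_0},\,r-a,\,2b-1)^+$. Then $g(\mu,r)>0$ if and only if $\mu$ proposes $\tau_0$ at some position $(i,0)$ with $2^{-i}<r$. This holds for all $r>0$ exactly when the tiling is recurrent.
\end{proof}

\begin{theorem}\label{infinite}
Consider the problem of deciding, given an Expectation Game $\cE$, whether $\cE[\infty]$ has a Nash equilibrium.
\begin{enumerate}
\item For games with continuous goals it is $\Pi^0_1$-complete. Hardness holds for two players with goals $(\sfE\varphi_1,\Psi)$.
\item For arbitrary games it is $\Sigma^1_1$-complete. Hardness holds for two players with the piecewise linear goals~\eqref{disc}.
\end{enumerate}
\end{theorem}

\begin{proof}
Hardness follows from Lemma~\ref{tiles}, together with Lemma~\ref{G2} for (1) and Lemma~\ref{G3} for (2). The upper bound in (1) is Proposition~\ref{compact}.

For the upper bound in (2), code each mixed strategy by a sequence of finitely supported rational measures converging to it, in which the $j$th and $(j+1)$st members have Kantorovich distance at most $2^{-j}$. Being such a sequence is an arithmetical property, and every such sequence has a limit. The payoff functions are Lipschitz. So from a code of $\pi$ we can compute $v=u(\pi)$ to any precision, and likewise the compact sets $\sfR_i(\pi)$ in the Hausdorff distance.

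By quantifier elimination, the relation $F_i(v')>F_i(v)$ is a computable finite union of sets $\{p=0,\ q_1>0,\dots,q_l>0\}$, with rational polynomials in $(v',v)$. The player $P_i$ plays a best response if and only if, for each of these sets and each $j\in\N$,
\[
\min_{v'\in\sfR_i(\pi)}\Big(|p(v',v)|+\sum_{m=1}^l\big(1/j-q_m(v',v)\big)^+\Big)>0 .
\]
The minimum is a real number computable from the code. So being the code of an equilibrium is arithmetical, and the existence of such a code is $\Sigma^1_1$.
\end{proof}

\section{Extensions and Future Work}

Our results concern exact equilibria. For continuous goals, the proof of Proposition~\ref{compact} shows that the least regret $\rho_h$ converges. So, for each fixed $\varepsilon\ne\rho_\infty$, the existence of an $\varepsilon$-equilibrium is eventually independent of the scale.

Several questions remain. For two players with arbitrary goals, Theorem~\ref{main} places the class of spectra between the first-order spectra and the unary sets in $\exists\R$, and we have not determined it further. Our games use more variables as the running time of the simulated machine grows, and one may ask which spectra occur when each player controls a single variable. Finally, Lemma~\ref{rescale} relies on the truth constants of $\Luk^c_k$. We do not know whether the same fixed goals suffice when the payoff formulas have no such constants.

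\begin{thebibliography}{99}\small

\bibitem{AAM} M. Abrahamsen, A. Adamaszek \& T. Miltzow (2022): \emph{The art gallery problem is $\exists\R$-complete}. J. ACM 69(1).

\bibitem{BCFK} L. B\v{e}hounek, P. Cintula, C. Ferm\"uller \& T. Kroupa (2016): \emph{Representing strategic games and their equilibria in many-valued logics}. arXiv:1601.00408.

\bibitem{Be} R. Berger (1966): \emph{The undecidability of the domino problem}. Mem. Amer. Math. Soc. 66.

\bibitem{CDM} R. Cignoli, I. D'Ottaviano \& D. Mundici (2000): \emph{Algebraic Foundations of Many-Valued Reasoning}. Kluwer.

\bibitem{CS} V. Conitzer \& T. Sandholm (2008): \emph{New complexity results about Nash equilibria}. Games Econ. Behav. 63.

\bibitem{Cr} V. Crawford (1990): \emph{Equilibrium without independence}. J. Econ. Theory 50.

\bibitem{DLR} D. Dobkin, R. Lipton \& S. Reiss (1979): \emph{Linear programming is log-space hard for P}. Inform. Process. Lett. 8.

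\bibitem{DJMM} A. Durand, N. Jones, J. Makowsky \& M. More (2012): \emph{Fifty years of the spectrum problem: survey and new results}. Bull. Symb. Logic 18.

\bibitem{EGM} F. Esteva, L. Godo \& F. Montagna (2001): \emph{The $\Luk\Pi$ and $\lpii$ logics: two complete fuzzy systems joining \L ukasiewicz and product logics}. Arch. Math. Logic 40.

\bibitem{Fa} R. Fagin (1974): \emph{Generalized first-order spectra and polynomial-time recognizable sets}. In: Complexity of Computation, SIAM--AMS Proc. 7.

\bibitem{FKS} J. Feigenbaum, D. Koller \& P. Shor (1995): \emph{A game-theoretic classification of interactive complexity classes}. In: Proc. Structure in Complexity Theory.

\bibitem{FP} A. Fiat \& C. Papadimitriou (2010): \emph{When the players are not expectation maximizers}. In: Proc. SAGT.

\bibitem{GMVY} J. Garg, R. Mehta, V. Vazirani \& S. Yazdanbod (2018): \emph{$\exists\R$-completeness for decision versions of multi-player (symmetric) Nash equilibria}. ACM Trans. Econ. Comput. 6.

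\bibitem{GZ} I. Gilboa \& E. Zemel (1989): \emph{Nash and correlated equilibria: some complexity considerations}. Games Econ. Behav. 1.

\bibitem{GM} L. Godo \& E. Marchioni (2014): \emph{Games for the strategic influence of expectations}. arXiv:1404.0835.

\bibitem{Ha} D. Harel (1985): \emph{Recurring dominoes: making the highly undecidable highly understandable}. Ann. Discrete Math. 24.

\bibitem{IO} E. Ianovski \& L. Ong (2018): \emph{The complexity of decision problems about equilibria in two-player Boolean games}. Artificial Intelligence 261.

\bibitem{JS} N. Jones \& A. Selman (1974): \emph{Turing machines and the spectra of first-order formulas}. J. Symb. Logic 39.

\bibitem{KM} T. Kroupa \& O. Majer (2014): \emph{Optimal strategic reasoning with McNaughton functions}. Int. J. Approx. Reason. 55.

\bibitem{MW} E. Marchioni \& M. Wooldridge (2015): \emph{\L ukasiewicz games: a logic-based approach to quantitative strategic interactions}. ACM Trans. Comput. Logic 16.

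\bibitem{MM} M. Mavronicolas \& B. Monien (2015): \emph{The complexity of equilibria for risk-modeling valuations}. arXiv:1510.08980.

\bibitem{Re} J. Renegar (1992): \emph{On the computational complexity and geometry of the first-order theory of the reals, Part I}. J. Symb. Comput. 13.

\bibitem{RRNR} W. R\"opke, D. Roijers, A. Now\'e \& R. R\u{a}dulescu (2021): \emph{On Nash equilibria in normal-form games with vectorial payoffs}. arXiv:2112.06500.

\end{thebibliography}

\end{document}
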